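# Learning Generic Sparse Boolean Polynomials in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $f:\{-1,1\}^n\to\mathbb R$ be a linear combination of $s$ unknown monomials of arbitrary degree, observed at points that the learner does not choose. Compressed sensing recovers $f$ from few uniform samples, but takes time exponential in $n$. For randomly perturbed coefficients, an algorithm with running time $\mathrm{poly}(n,2^s)$ is known. We show that for almost every coefficient vector, and every choice of monomials, $f$ can be learned in time $\mathrm{poly}(n,s)$. Under uniform sampling we recover all the monomials from $n+O(s\min\{s,n\}\log s)$ observations. For arbitrary, even adversarial, inputs we give a predictor that is accurate whenever it answers and abstains at most $n+O(s^2)$ times. The algorithms read $O(s^2\log s)$ bits of each label. We also show that $s^{1-o(1)}$ bits are necessary for general input distributions, if learning parity with noise is hard.**

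## I. Introduction.

A response that depends on binary features can often be described by a few interactions, even though each interaction may involve many features. The standard model for such a response is an *$s$-sparse Boolean polynomial*

$$f(x)=\sum_{i=1}^s\alpha_i\chi_{J_i}(x),\qquad \chi_J(x)=\prod_{k\in J}x_k, \tag{1}$$

where the distinct sets $J_i\subset[n]$ and the real coefficients $\alpha_i$ are unknown. A learner who may query $f$ can find its large coefficients in polynomial time [1]. We are concerned with a learner who only receives examples.

Negahban and Shah [2] showed that $\ell_1$ minimization recovers $f$ from $O(s^2n)$ uniform examples. Stobbe and Krause [3] obtained the bound $O(sn^4)$, and the results of Candès and Plan [4] give $O(sn)$ for a fixed $f$ without noise. In each case one solves a convex program in $2^n$ variables. An efficient algorithm appears to need some restriction on $f$, because every $k$-junta is $2^k$-sparse. Learning juntas is a long-standing open problem under the uniform distribution [5]. Under general distributions it is hard, assuming subexponential hardness of learning with errors [6].

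Kocaoglu, Shanmugam, Dimakis and Klivans [7] therefore considered, among other cases, coefficients that have been randomly perturbed. Their algorithm waits for examples at which $f$ attains its maximum. It needs uniform inputs, order $n2^s$ examples and time $\mathrm{poly}(n,2^s)$. They asked whether the sample complexity of [3] can be attained in time polynomial in $n$. We know of no earlier algorithm for perturbed coefficients that is polynomial in both $n$ and $s$.

### A. Summary of results.

We give such an algorithm. We ask only that the coefficients satisfy no approximate integer relation of a certain size. This holds with high probability after an arbitrarily small Gaussian perturbation. The sets $J_i$ may have any sizes and any dependencies.

Under uniform sampling we recover every $J_i$ from $n+O(s\min\{s,n\}\log s)$ examples. This answers the question of [7] for perturbed coefficients. We then remove all assumptions on the inputs: $f$ can be predicted in polynomial time under every distribution, and on adversarial sequences. Both results need labels with polynomially many accurate bits. Our last theorem shows that, for general distributions, this need is inherent under a standard hardness assumption.

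The proofs have two parts. First, lattice reduction [8] applied to the labels reveals the linear relations among the hidden vectors $(\chi_{J_i}(x))_{i\le s}$. This idea is due to Nguyen and Stern [9], in their work on the hidden subset sum problem; see [10], [11] for related uses in regression. It determines the hidden vectors only up to an unknown linear map. Coron and Gini [12], [13] remove that map when the hidden bits are independent and random, using quadratic equations or statistical methods. Our hidden bits can be arbitrarily dependent.

The second part is the main contribution. We compute the hidden vector of a *new* point without finding the unknown map. The indicator of a parity is linear modulo $2$, and we lift this information to a large power of $2$ by operations that do not depend on a basis. The lifting uses classical Hensel iteration and linearization in the spirit of [12], [14]. Its analysis uses the closure argument of Helmbold, Sloan and Warmuth [15].

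## II. Setup and problem statement.

### A. Notations.

We assume $s\ge2$ and $0<\delta<1/2$. Put

$$\Delta=(s+1)!,\qquad H=2^{s+1}(s+3)!.$$

Every determinant of order at most $s+1$ with entries in $\{0,\pm1\}$ has absolute value at most $\Delta$. Let $K=O(s\log s)$ be the least integer with $2^K>4\Delta^2$, and let $R=\mathbb Z/2^K\mathbb Z$. Let $\mathbb O$ be the ring of rationals with odd denominator. Its elements can be reduced modulo $2$ and modulo $2^K$.

Subgroups of $R^N$ are represented by generators. Their sums, images and intersections, and the solution sets of linear systems over $R$, can be computed in polynomial time using the Smith normal form [16]. So can a basis for the integer points of a rational subspace. Recall that if a finite abelian group has $D$ generators, then each of its subgroups can be generated by $D$ elements.

### B. Fourier representation.

From now on we identify the cube with $\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$. Thus $\chi_J=(-1)^{\ell_J}$, where $\ell_J(x)=\sum_{k\in J}x_k$. Define

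$$\phi(x)=(\chi_{J_1}(x),\dots,\chi_{J_s}(x)),\qquad h(x)=(h_0(x),\dots,h_s(x)),$$

where $h_0=1$ and $h_i=(1-\chi_{J_i})/2$. We call the column vector $h(x)\in\{0,1\}^{s+1}$ the *pattern* of $x$. The value $f(x)$ is a linear function of $h(x)$, and

$$h_i(x)\equiv\ell_{J_i}(x)\pmod 2,\qquad 1\le i\le s. \tag{2}$$

Let $U$ be the $\mathbb F_2$-span of the forms $\ell_{J_i}$, and let $d=\dim U\le\min\{s,n\}$.

### C. Generic sparse polynomials.

We call $\alpha\in\mathbb R^s$ *$\gamma$-generic* if

$$|\langle\kappa,\alpha\rangle|\ge\gamma\quad\text{for all nonzero }\kappa\in\mathbb Z^s\text{ with }\|\kappa\|_\infty\le H. \tag{3}$$

Coefficients that are linearly independent over $\mathbb Q$ are $\gamma$-generic for some $\gamma>0$.

Suppose the $\alpha_i$ are independent with densities at most $1/\sigma$. This is the case when $N(0,\sigma^2)$ perturbations are added to arbitrary numbers. Then each $\kappa$ violates (3) with probability at most $2\gamma/\sigma$. By a union bound, with probability at least $1-\delta$ the vector $\alpha$ is $\gamma$-generic for

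$$\gamma=\frac{\delta\sigma}{2(2H+1)^s}=\delta\sigma\,2^{-O(s^2\log s)}. \tag{4}$$

### D. Observation model.

We observe points $x^1,\dots,x^m$ with rational labels

$$y_j=f(x^j)+\varepsilon_j,\qquad |\varepsilon_j|\le\epsilon\le\gamma/H. \tag{5}$$

The errors may be adversarial. They can account for rounding, or for further Fourier coefficients of small total $\ell_1$ norm. The learner knows $s$ and a rational $\gamma$ for which (3) holds.

Polynomial time means polynomial in $n$, $s$, $m$ and the bit lengths of $\gamma$ and the labels. In the setting of (4), it suffices to read $O(s^2\log s+\log(1/\delta\sigma))$ bits of each label after the binary point.

### E. Problem statement.

We consider two tasks. In *recovery*, the points are independent and uniform, and we must output the sets $J_i$ and estimate $\alpha$.

In *prediction*, the points are arbitrary, so the sets need not be identifiable. On each new point the learner must either give an accurate value of $f$, or abstain and be shown the label. The aim is to abstain rarely. This is the "knows what it knows" model of [17].

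## III. Results.

### A. Recovery algorithm.

Both tasks begin with the same step, whose proof is in the Appendix.

*Proposition 1:* Suppose (3) and (5) hold. In polynomial time one can find *anchors* $a^1,\dots,a^r$ among the observed points, and vectors $v^1,\dots,v^m\in\mathbb O^r$, such that the matrix $B=[h(a^1)\cdots h(a^r)]$ has rank $r$ and $h(x^j)=Bv^j$ for all $j$.

The matrix $B$ remains unknown. Whenever $h(x)$ lies in its column span, define the *coordinates* $v(x)\in\mathbb Q^r$ by $h(x)=Bv(x)$. Then

$$f(x)=\sum_{k=1}^r v_k(x)f(a^k). \tag{6}$$

It remains to compute $v(x)$ at unlabeled points.

*a) Recovery:* We first find $U$, which lets us work on $\mathbb F_2^d$. We then learn the functions $v_k$ modulo $2^K$ in $2K$ rounds. Each round learns those combinations of the $v_k$ whose discrete derivatives are already known. Finally we diagonalize the action of translations on $v$ to read off the sets $J_i$, and fit $\alpha$ by least squares. Section IV gives the details.

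*b) Prediction:* Take the integer matrices in the rational span of the matrices $v^j(v^j)^T$, and let $Q\subset R^{r\times r}$ be their reduction modulo $2^K$. Given $x$, set

$$C_0=\Big\{\sum_jc_jv^j\in R^r:\ c\in R^m,\ \sum_jc_j=1,\ \sum_jc_jx^j=x\text{ in }\mathbb F_2^n\Big\}. \tag{7}$$

If $C_t$ is a coset of a subgroup $\Gamma_t$, let $\Gamma_t^{(2)}$ be the group generated by the matrices $g(g')^T$ with $g,g'\in\Gamma_t$, and set

$$C_{t+1}=\{z\in C_t:\ zz^T\in Q+\Gamma_t^{(2)}\}. \tag{8}$$

We shall see that (8) is a linear system. The predictor performs $\lceil\log_2K\rceil$ such steps. It abstains if it has no examples or if some $C_t$ is empty. Otherwise it converts any element of the last coset to a rational vector (Lemma 1 below) and applies (6), using the labels of the anchors.

### B. Sample complexity.

*Theorem 1:* There is an absolute constant $c$ such that the following holds. Suppose (3) and (5) hold, the points are independent and uniform, and

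$$m\ge n+c\,sd\log(s/\delta). \tag{9}$$

Then, with probability at least $1-\delta$, the recovery algorithm outputs exactly the sets $J_1,\dots,J_s$, together with coefficients satisfying $\|\widehat\alpha-\alpha\|_2\le2\epsilon$. It runs in polynomial time.

*Theorem 2:* Suppose (3) and (5) hold. For any examples and any $x$, the predictor runs in polynomial time, and either abstains or returns a value within $H\epsilon$ of $f(x)$. Moreover, for some $M=n+O(s^2)$:

1. On any sequence of points, if the predictor stores the examples on which it abstains, then it abstains at most $M$ times.
2. Given $m\ge(2M+8\ln(1/\delta))/\eta$ independent examples from any distribution, with probability at least $1-\delta$ the set of points on which it abstains has measure at most $\eta$.

Condition (3) involves only $\alpha$. Hence, by (4), both theorems apply to perturbed coefficients even if the monomials are chosen after the perturbation. In Theorem 2 the same is true of the inputs.

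Let us compare these bounds with earlier ones, for constant $\delta$. Theorem 1 reduces both the time and the sample size of [7] from exponential to polynomial in $s$. In exchange, it needs a stronger genericity condition and more accurate labels. Since $\log_2s\le n$, the bound (9) never exceeds those of [2] and [3] by more than a constant factor, and it is at most $O(\log s)$ times that of [4].

When $s^2\log s=o(n)$, we use only $(1+o(1))n$ examples. This is optimal: if all coefficients and all but one of the monomials are known, each example gives at most one bit about the last monomial. The counting bound $\Omega(sn)$ discussed in [2] does not apply here, since a label can carry many bits.

We next show that high precision is needed in Theorem 2. The *LPN assumption* states the following for every constant $\nu\in(0,1/2)$. No randomized $\mathrm{poly}(n_0)$-time algorithm has constant advantage in distinguishing uniform samples from samples $(u,\langle a,u\rangle+e)$. Here $a\in\mathbb F_2^{n_0}$ is a uniform secret, $u$ is uniform, and $e$ is Bernoulli$(\nu)$.

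*Theorem 3:* Fix $\beta\in(0,1)$. Under the LPN assumption, no $\mathrm{poly}(n,s)$-time learner has the following guarantee. For all $J_1,\dots,J_s$ there is a set of vectors $\alpha$, of standard Gaussian measure at least $0.9$, on which the learner succeeds for every input distribution and all label errors of size at most $2^{-s^{1-\beta}}$. Here success means predicting $f$ at a fresh point to within $1/2$, with probability at least $0.9$.

Finally, the proof of Theorem 1 covers two other observation models. The second of them tolerates large noise.

*Corollary 1:* In each of the following cases, the sets $J_i$ can be recovered in polynomial time with probability at least $1-2\delta$.

1. Conditions (3) and (5) hold, and we have $\mathrm{poly}(n,s,\log(1/\delta))$ independent examples. Each input bit, given the preceding bits, takes each value with probability at least a constant $p>0$.
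2. At $m$ uniform points, with $m$ as in (9), we observe $N$ polynomials that share the sets $J_i$ and have independent standard Gaussian coefficients. Each label has independent $N(0,\varsigma^2)$ noise, and $N\ge c'(s+\varsigma^2)^2\log(m/\delta)$ for an absolute constant $c'$.

## IV. Proof of Theorem 1.

We use two lemmas, both proved in the Appendix. The first recovers coordinates from residues.

*Lemma 1:* If $z\in R^r$ satisfies $Bz=h(x)$ in $R^{s+1}$, then $v(x)$ exists and can be computed from $z$ in polynomial time.

Say that the sample *separates* a group $V$ of functions if no nonzero member of $V$ vanishes at all sample points. Call $V$ *invariant* if it is closed under translations of the argument. The second lemma is a sampling form of the standard uncertainty principle.

*Lemma 2:* Let $V$ be an invariant group of functions on a Boolean cube, with values in $\mathbb F_2$ or $R$, generated by $D$ elements. Then $m$ independent uniform points fail to separate $V$ with probability at most $De^{-m/D}$.

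**Step 1: the coordinates form an integral basis.** Let $W$ be the rational span of the functions $h_0,\dots,h_s$. It is also the span of $1,\chi_{J_1},\dots,\chi_{J_s}$, so it is invariant. Let $L$ consist of the $\mathbb O$-valued functions in $W$. Since $\mathbb O$ is a principal ideal domain, $L$ is a free $\mathbb O$-module of rank $\dim W$. Let $\bar L$ and $E$ be its reductions modulo $2$ and $2^K$. Both are invariant and have at most $s+1$ generators.

Let $\mathcal E_1$ be the event that the sample separates $\bar L$, and assume that it holds. Any nonzero $g\in W$ can be written as $2^bg'$, where $b\in\mathbb Z$ and $g'\in L$ is nonzero modulo $2$. By $\mathcal E_1$, the function $g'$ is odd at some sample point. Therefore $g$ does not vanish on the sample. Also, if $g$ is $\mathbb O$-valued on the sample, then $b\ge0$ and so $g\in L$.

The first conclusion gives $r=\dim W$, so $v(x)$ exists for every $x$. Choose a set $I$ of $r$ rows on which $B$ is nonsingular. Then

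$$v(x)=B_I^{-1}h_I(x), \tag{10}$$

so each $v_k$ lies in $W$. Proposition 1 and the second conclusion give $v_k\in L$. Every $g\in L$ equals $\sum_kg(a^k)v_k$. Thus $v_1,\dots,v_r$ is a basis of $L$, and we know its values on the sample.

**Step 2: finding $U$.** By (2), $U\subset\bar L$. Let $\ell\notin U$ be a linear form. There is a point $z$ at which all forms in $U$ vanish but $\ell(z)=1$. Every $g\in\bar L$ is unchanged under translation by $z$, so $g$ agrees with $\ell$ on exactly half of the cube.

Let $\mathcal E_2$ be the event that no such pair $(\ell,g)$ agrees on the whole sample. It fails with probability at most $2^{n+s+1-m}$. On $\mathcal E_2$, the space $U$ consists exactly of the linear forms that agree on the sample with a member of $\bar L$. Gaussian elimination therefore finds it.

The reduced echelon basis of $U$ defines a surjection $\mathbb F_2^n\to\mathbb F_2^d$ that does not depend on the sample. All functions in $W$ factor through it, and it maps the sample to independent uniform points. In the next step we work on $\mathbb F_2^d$.

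**Step 3: learning $E$.** Let $x_{<k}$ be $x$ with coordinates $k,\dots,d$ set to zero. For a subgroup $F\subset E$, let $F^+$ be the group generated by the constants and the functions

$$x\mapsto\mathbf 1[x_k=b]\,\psi(x_{<k}),\qquad k\in[d],\ b\in\mathbb F_2,\ \psi\in F. \tag{11}$$

Define

$$F_0=\{0\},\qquad F_{t+1}=E\cap F_t^+.$$

These groups do not depend on the sample. Translating (11) by $z$ replaces $b$ by $b+z_k$ and $\psi$ by $\psi(\cdot+z_{<k})$. By induction, every $F_t$ and $F_t^+$ is invariant.

Intersecting with $E$ keeps the groups small. Each $F_t$ has at most $s+1$ generators, so $E+F_t^+$ has at most $D=(2d+2)(s+1)$ generators. Let $\mathcal E_3$ be the event that the sample separates $E+F_t^+$ for all $0\le t<2K$.

We claim that $F_{2K}=E$. Write $\partial_kg(x)=g(x+e_k)-g(x)$. Telescoping gives

$$g(x)=g(0)+\sum_{k=1}^d\mathbf 1[x_k=1]\,(\partial_kg)(x_{<k}).$$

So if $g\in E$ and all $\partial_kg$ lie in $F_t$, then $g\in F_{t+1}$. By induction, $F_t$ contains every $g\in E$ that is annihilated by all products of $t$ of the operators $\partial_k$.

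Now let $q=\det B_I$. By (10), $2qv_k$ is an integer combination of characters. Each operator $\partial_l$ multiplies a character by $0$ or $-2$, and $0<|2q|<2^K$. Hence any $2K$ of these operators map $v_k$ to a function with values in $2^K\mathbb O$. This proves the claim.

We now compute these groups, assuming $\mathcal E_3$. For each $t\ge1$ we store at most $r$ generators of $F_t$. Each is written as an $R$-combination of $1$ and the functions (11) built from the stored generators of $F_{t-1}$.

This description can be evaluated at any $x$ in polynomial time. The $d+1$ points $x_{<1},\dots,x_{<d},x$ form a set closed under the maps $z\mapsto z_{<k}$. We can therefore tabulate the generators of $F_1,F_2,\dots$ on this set, one level at a time.

To pass from $t$ to $t+1$, list the resulting generators $\psi_l$ of $F_t^+$, and solve the following system over $R$ for $(\lambda,\theta)$:

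$$\sum_k\lambda_kv^j_k=\sum_l\theta_l\psi_l(x^j),\qquad 1\le j\le m. \tag{12}$$

By $\mathcal E_3$, every solution satisfies $\sum_k\lambda_kv_k=\sum_l\theta_l\psi_l$ on the whole cube. So the solutions describe exactly $F_{t+1}$. Their $\lambda$-parts form a subgroup of $R^r$. We keep at most $r$ generators of it, each with a corresponding $\theta$.

In the last round, the claim shows that every $\lambda$ occurs. We can thus evaluate $v(x)$ modulo $2^K$ at any $x$, and Lemma 1 gives $v(x)$ exactly.

**Step 4: monomials and coefficients.** Return to $\mathbb F_2^n$, and represent $g\in W$ by its values at the anchors. Since

$$g(a^l+e_k)=\sum_{l'}v_{l'}(a^l+e_k)\,g(a^{l'}),$$

we can compute the matrix $T_k$ of translation by $e_k$ on $W$. The characters in $W$ form a common eigenbasis of these matrices. The character $\chi_J$ has eigenvalue $-1$ under $T_k$ if $k\in J$, and $1$ otherwise.

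Split $\mathbb Q^r$ successively according to the eigenvalues of $T_1,\dots,T_n$, discarding zero subspaces. There are never more than $r$ pieces, and each is a common kernel of matrices $T_k\pm\mathbf I$. The surviving sign sequences give the sets $\emptyset,J_1,\dots,J_s$. We discard $\emptyset$ if $r=s+1$.

We now know the $m\times s$ matrix $A$ with rows $\phi(x^j)$. These rows are independent, have squared norm $s$, and have second moment matrix $\mathbf I$. For such rows and $0<\theta<1$, the matrix Chernoff bound [18] gives

$$\mathbb P\big(\lambda_{\min}(A^TA)\le(1-\theta)m\big)\le se^{-\theta^2m/(2s)}.$$

Take $\theta=3/4$. Outside this event, the least squares solution satisfies $\|\widehat\alpha-\alpha\|_2\le\|\varepsilon\|_2/\sqrt{m/4}\le2\epsilon$.

By Lemma 2, the total failure probability is at most

$$(s+1)e^{-m/(s+1)}+2^{n+s+1-m}+2KDe^{-m/D}+se^{-m/(4s)}.$$

Since $1\le d\le s$ and $K=O(s\log s)$, this is at most $\delta$ under (9). This proves Theorem 1. ∎

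## V. Proof of Theorem 2.

For arbitrary inputs, an identity that holds on the sample need not hold on the cube. We use the equations $h_i^2=h_i$ in place of translation invariance.

**Running time.** The set $C_0$ is empty or a coset, and it is computed by linear algebra. Suppose $C_t=u+\Gamma_t$, and write $z=u+g$. Since $gg^T\in\Gamma_t^{(2)}$, the condition in (8) is equivalent to

$$uu^T+ug^T+gu^T\in Q+\Gamma_t^{(2)}.$$

This condition is affine in $g$. The group $\Gamma_t^{(2)}$ is generated by the at most $r^2$ products of pairs of generators of $\Gamma_t$. Hence $C_{t+1}$ is empty or a coset, and it can be computed in polynomial time.

**Every answer is accurate.** Let $b_0,\dots,b_s$ be the rows of $B$, and let $k_t=\min\{2^t,K\}$. We claim that every $z\in C_t$ satisfies

$$b_0z=1,\qquad b_iz\equiv h_i(x)\pmod{2^{k_t}}\quad(1\le i\le s). \tag{13}$$

For $t=0$, take $c$ as in (7). Then $b_0z=\sum_jc_j=1$, and (2) gives

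$$b_iz=\sum_jc_jh_i(x^j)\equiv\sum_jc_j\ell_{J_i}(x^j)=\ell_{J_i}(x)\pmod2.$$

Suppose (13) holds for $t$, with $C_t$ nonempty. Then $b_0g=0$ and $2^{k_t}$ divides $b_ig$ for all $g\in\Gamma_t$. Consider the linear functional

$$Z\mapsto b_iZ(b_i-b_0)^T,$$

which has integer coefficients. At $v^j(v^j)^T$ it equals $h_i(x^j)(h_i(x^j)-1)=0$, so it vanishes on $Q$. At $g(g')^T$ it equals $(b_ig)(b_ig')$, so its values on $\Gamma_t^{(2)}$ are divisible by $2^{k_{t+1}}$. Thus every $z\in C_{t+1}$ satisfies

$$(b_iz)(b_iz-1)\equiv0\pmod{2^{k_{t+1}}}.$$

One of the two factors is odd. So $b_iz$ is congruent to $0$ or $1$ modulo $2^{k_{t+1}}$. Its parity is that of $h_i(x)$, which proves (13) for $t+1$. Note that the unknown rows $b_i$ enter only the analysis.

In the last coset, (13) reads $Bz=h(x)$ in $R^{s+1}$, and Lemma 1 returns $v(x)$. Cramer's rule gives $|v_k(x)|\le\Delta$. By (6), the prediction error is at most $r\Delta\epsilon\le H\epsilon$.

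**Abstentions are rare.** Let $G$ be the subgroup of $\mathbb Z^{s+1}\times\mathbb F_2^n$ generated by the pairs $(h(x^j),x^j)$. Let $\mathcal S$ be the rational span of the matrices $h(x^j)h(x^j)^T$. Call $x$ *covered* if

$$(h(x),x)\in G\qquad\text{and}\qquad h(x)h(x)^T\in\mathcal S.$$

Suppose $x$ is covered. The first condition gives integers $c_j$ with $\sum_jc_j=1$, $\sum_jc_jx^j=x$ and $v(x)=\sum_jc_jv^j\in\mathbb O^r$. So the reduction of $v(x)$ lies in $C_0$.

Apply a left inverse of $B$ on both sides of the second condition. This places $v(x)v(x)^T$ in the rational span of the $v^j(v^j)^T$. An odd multiple of this matrix is integral, so its reduction lies in $Q$. Hence the reduction of $v(x)$ lies in every $C_t$, and the predictor does not abstain.

Adding an uncovered point to the examples strictly enlarges $G$ or $\mathcal S$. We count how often this can happen.

* The matrices in $\mathcal S$ are symmetric, with diagonal equal to their first row. So $\mathcal S$ grows at most $1+s(s+1)/2$ times.
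* Let $\Lambda$ be the projection of $G$ to $\mathbb Z^{s+1}$. Its covolume within its span starts at $1$ and is always at least $1$. A step that raises the rank multiplies the covolume by at most $\sqrt{s+1}$. Any other enlargement divides it by at least $2$. So $\Lambda$ grows at most $(s+1)(1+\frac12\log_2(s+1))$ times.
* If $G$ grows and $\Lambda$ does not, then $G\cap(\{0\}\times\mathbb F_2^n)$ grows. This happens at most $n$ times.

Let $M=n+O(s^2)$ be the sum of these three bounds. Part 1 follows.

For part 2, use all $m$ examples. The uncovered set only shrinks as examples arrive. If its final measure exceeds $\eta$, then each example was uncovered on arrival with conditional probability greater than $\eta$. Yet at most $M$ examples were. The probability of this event is at most

$$\mathbb P(\mathrm{Bin}(m,\eta)\le M)\le e^{-m\eta/8}\le\delta.$$

This proves Theorem 2. ∎

## VI. Proof of Theorem 3.

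We follow the usual approach of making the target a decryption function [19]. To realize that target with Gaussian coefficients, we use the fact that random signed sums are exponentially dense; compare [20]. The following version is proved in the Appendix.

*Lemma 3:* Let $g\in\mathbb R^k$ be standard Gaussian, $|\mu|\le1$, $0<\tau\le1$ and $0<\theta\le1/2$. The probability that no $\omega\in\{\pm1\}^k$ satisfies $|\langle\omega,g\rangle-\mu|\le\tau$ is

$$O\big(\theta^2+1/k+\sqrt k\,e^{-\theta^2k/2}/\tau\big).$$

Let $t$ be the least odd integer with $t\ge\log_2n_0$. Set $P=2^t$, $k=P^{\lceil3/\beta\rceil}$ and $s=Pk$. An input consists of blocks $w^1,\dots,w^t\in\mathbb F_2^{n_0+1}$ and bits $\xi_{S,l}$, for $S\subset[t]$ and $l\in[k]$. Both $n$ and $s$ are polynomial in $n_0$.

For the LPN secret $a$, put $\zeta_j=(-1)^{\langle(a,1),w^j\rangle}$ and

$$f(w,\xi)=\sum_{S\subset[t]}\sum_{l=1}^k\alpha_{S,l}(-1)^{\xi_{S,l}}\prod_{j\in S}\zeta_j.$$

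This polynomial has $s$ distinct monomials, and they do not depend on $\alpha$.

Write $\mathrm{Maj}(\zeta)=\sum_S\mu_S\prod_{j\in S}\zeta_j$, where $|\mu_S|\le1$. Apply Lemma 3 to each $S$, with $\theta=1/P$ and $\tau=2^{-s^{1-\beta}}/P$. The quantity $\theta^2k=s/P^3$ exceeds $s^{1-\beta}$ by a factor that is a positive power of $P$. So, with probability $1-o(1)$ over $\alpha$, there is a $\xi$ such that

$$|f(w,\xi)-\mathrm{Maj}(\zeta)|\le2^{-s^{1-\beta}}\quad\text{for all }w. \tag{14}$$

Choose $\xi$ as follows. First select suitable signs as a function of the magnitudes $|\alpha_{S,l}|$, using a fixed default if none exist. Then multiply them by the signs of the $\alpha_{S,l}$. The resulting $\xi$ is uniformly distributed, so it can be sampled without knowing $\alpha$.

Suppose a learner as in the theorem exists. Our distinguisher picks one uniform $\xi$ and keeps it fixed. To make an example, it draws a uniform bit $b$ and $t$ challenge samples $(u^j,z_j)$. It sets $w^j=(u^j,z_j+b)$ and attaches the label $(-1)^b$. It trains the learner on such examples. It accepts if the prediction on a fresh example has the same sign as that example's label.

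If the challenge is uniform, then $w$ is independent of $b$, and the acceptance probability is at most $1/2$.

If the challenge is LPN, then $\mathrm{Maj}(\zeta)=(-1)^b$ except with probability at most $(4\nu)^{t/2}$. The learner uses at most $n_0^C$ examples, where $C$ does not depend on $\nu$. For a small enough constant $\nu$, all labels therefore equal $\mathrm{Maj}(\zeta)$ with probability $1-o(1)$. By (14), the experiment is then within total variation distance $o(1)$ of a valid instance with Gaussian $\alpha$. The acceptance probability is at least $0.81-o(1)$, which contradicts the assumption. ∎

The same reduction without $\xi$ shows that genericity cannot be dropped from Theorem 2, even for exact labels, because $\mathrm{Maj}(\zeta)$ itself has at most $P$ monomials.

## VII. Discussion.

We have shown that sparse Boolean polynomials with generic coefficients can be learned from accurate passive observations in polynomial time, whatever their monomials. Since Theorem 2 assumes nothing about the inputs, it can be applied after any efficiently computable feature map. For example, suppose $f=\sum_i\alpha_i(-1)^{q_i(x)}$, where the $q_i$ are unknown polynomials of fixed degree $k$ over $\mathbb F_2$. Mapping $x$ to its monomials of degree at most $k$ gives a polynomial-time predictor with $O(n^k+s^2)$ abstentions.

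Several questions remain. For general distributions, the precision needed lies between $s^{1-o(1)}$ and $O(s^2\log s)$ bits. The hard distribution in Theorem 3 depends on $\alpha$, so that theorem does not settle the precision needed under uniform sampling. We also do not know whether $n+s\,\mathrm{polylog}(s)$ examples suffice for recovery in polynomial time.

## Appendix

*Proof of Proposition 1:* We first find all linear relations among the $\phi(x^j)$. Scan the sample, keeping a list of points whose vectors $\phi$ are linearly independent. Relabel the list together with the next point as $x^1,\dots,x^k$, where $k\le s+1$. Put $\epsilon_0=\gamma/H$ and consider the rank-$k$ lattice

$$\{(c,\langle c,y\rangle/\epsilon_0):\ c\in\mathbb Z^k\}.$$

The algorithm of [8] finds in polynomial time a nonzero lattice vector whose length is at most $2^{(k-1)/2}$ times the minimum. Let $\rho=2^{s+1}(s+1)\Delta$.

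Suppose the $k$ vectors $\phi(x^j)$ are dependent. Cramer's rule gives a nonzero integer relation $c$ with $\|c\|_\infty\le\Delta$. By (5), $|\langle c,y\rangle|\le k\Delta\epsilon_0$. The corresponding lattice vector has length at most $2k\Delta$, so the algorithm returns a vector of length at most $\rho$.

Conversely, take any lattice vector of length at most $\rho$, and put $\kappa=\sum_jc_j\phi(x^j)$. Then $\|\kappa\|_\infty\le\|c\|_1\le(s+1)\rho<H$, and

$$|\langle\kappa,\alpha\rangle|\le|\langle c,y\rangle|+\|c\|_1\epsilon_0\le(s+2)\rho\,\epsilon_0<\gamma.$$

By (3), $\kappa=0$. Thus we either express the new vector in terms of the list, or certify that it is independent and add its point to the list. At the end we know all relations among the $\phi(x^j)$. The relations among the patterns $h(x^j)$ are those that also satisfy $\sum_jc_j=0$.

Choose as anchors any observed points whose patterns form a basis for the span of the observed patterns, and compute the coordinates $v^j$. Fix rows $I$ with $\det B_I\ne0$. If some $v^j_k\notin\mathbb O$, replace $a^k$ by $x^j$. This multiplies $\det B_I$ by $v^j_k$, and so lowers the power of $2$ that divides it. The determinant is always a nonzero integer of absolute value at most $\Delta$. Hence the process stops after at most $\log_2\Delta$ replacements. ∎

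*Proof of Lemma 1:* Every minor of order $r+1$ of $[B\ \ h(x)]$ is divisible by $2^K$ and has absolute value at most $\Delta$. So all such minors vanish, and $v(x)$ exists.

By Cramer's rule, $v_k(x)=p/q$, where $q=\det B_I$ and $p=(\mathrm{adj}(B_I)h_I(x))_k$ have absolute value at most $\Delta$. Multiplying $B_Iz=h_I(x)$ by the adjugate gives $qz_k=p$ in $R$. Thus $(p,q)$ is a nonzero vector of the planar lattice

$$\{(p',q')\in\mathbb Z^2:\ q'z_k\equiv p'\pmod{2^K}\}.$$

The algorithm of [8] finds a nonzero vector $(p',q')$ in this lattice of length at most $2\Delta$. The integer $pq'-p'q$ is divisible by $2^K$ and has absolute value at most $4\Delta^2<2^K$. So it is zero, and $p'/q'=v_k(x)$. ∎

*Proof of Lemma 2:* If a nonzero member of $V$ vanishes on the sample, then so does a multiple of it of order $2$. We may therefore replace $V$ by $\{g\in V:2g=0\}$. This is an invariant $\mathbb F_2$-space of dimension $D'\le D$, whose members we regard as $\mathbb F_2$-valued.

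Choose points $z^1,\dots,z^{D'}$ that separate $V$. By invariance, the points $x+z^1,\dots,x+z^{D'}$ separate $V$ for every $x$. So for any subspace $V'$ of dimension $k$, at least $k$ of these points are not common zeros of $V'$. Averaging over $x$, a uniform point fails to be a common zero of $V'$ with probability at least $k/D$.

Apply this to the subspace that vanishes on the points drawn so far. Each new point multiplies its expected dimension by at most $1-1/D$. After $m$ points the expected dimension is at most $De^{-m/D}$, and Markov's inequality finishes the proof. ∎

*Proof of Lemma 3:* By Hoeffding's inequality and greedy selection, there is a set $\Omega$ of at least $\frac12e^{\theta^2k/2}$ sign vectors whose pairwise inner products are at most $\theta k$ in absolute value.

For $\omega\in\Omega$, the variable $\langle\omega,g\rangle/\sqrt k$ is standard normal. We need it to fall in a fixed interval of length $2\tau/\sqrt k$ inside $[-2/\sqrt k,2/\sqrt k]$. This has probability $p_0\ge2\tau e^{-2/k}/\sqrt{2\pi k}$.

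Any two of these variables have joint density at most $1/(2\pi\sqrt{1-\theta^2})$. So both fall in the interval with probability at most $p_0^2e^{4/k}/\sqrt{1-\theta^2}$. By Chebyshev's inequality, the probability that none does is at most

$$\frac1{|\Omega|p_0}+\frac{e^{4/k}}{\sqrt{1-\theta^2}}-1,$$

which has the stated order. ∎

*Proof of Corollary 1:* For part 1, omit Step 2 of Section IV and work on $\mathbb F_2^n$, with $D=(2n+2)(s+1)$. We need only a replacement for Lemma 2.

Let $g\neq0$ be $\mathbb F_2$-valued, and suppose its translates span a space of dimension at most $D$. We claim that $\mathbb P(g(x)\ne0)\ge p^{\log_2D}$. This is clear for $n=0$. For larger $n$, condition on $x_1$. The translates of each restriction of $g$ span a space of dimension at most $D$. So if both restrictions are nonzero, induction applies to each.

If one restriction is zero, the translates that flip $x_1$ and those that do not have disjoint supports. The translates of the other restriction then span a space of dimension at most $D/2$. Induction gives probability at least $p\cdot p^{\log_2(D/2)}$, which proves the claim.

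Hence, in the proof of Lemma 2, each new point lowers the dimension of a nonzero vanishing subspace with probability at least $D^{-\log_2(1/p)}$. By a Chernoff bound, $O(D^{\log_2(1/p)}(D+\log(K/\delta)))$ points ensure $\mathcal E_1$ and $\mathcal E_3$ with probability at least $1-\delta$.

For part 2, fix $j\ne j'$. For each polynomial, the product of its labels at $x^j$ and $x^{j'}$ has mean $\langle\phi(x^j),\phi(x^{j'})\rangle$, which is an integer. The $N$ products are independent and have subexponential norm $O(s+\varsigma^2)$. By Bernstein's inequality and a union bound, rounding their averages gives all these integers with probability at least $1-\delta$.

The diagonal inner products equal $s$, so we know the Gram matrix of the $\phi(x^j)$. Its kernel is their space of linear relations. This replaces the lattice step in Proposition 1, and the rest of the recovery of the sets $J_i$ does not use the labels. ∎
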